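# Leakage Analysis of the Distributed Zeroth-Order Coordinate Method: A Sharp Threshold for Recovery from One Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the zeroth-order primal–dual coordinate method ZODIAC, each of $n$ agents measures $n_c$ finite differences per round but broadcasts a vector of dimension $p$. We ask how many of the network's measurements can be recovered from the broadcasts of a single agent. For every connected graph and almost every choice of edge weights, there is an all-or-nothing transition at $nn_c=p$. Below it, one agent's broadcasts determine the author, round, coordinate and exact value of all but a fraction $\mathrm{polylog}(n)/n$ of the measurements, although the coordinates are chosen privately. Above it, the recoverable fraction vanishes for large networks and long runs, even if the coordinates are disclosed. For networks of any size, an explicit condition on the weights ensures that the long-run fraction missed is $\mathcal O(nn_c/p)$.

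## I. Introduction

Consider $n$ agents that use function values alone to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n\mathbb E_{\xi_i}[F_i(x,\xi_i)],\tag{1}$$

where $F_i$ is private to agent $i$ and communication follows an undirected graph. Zhang et al. [1] proposed the method ZODIAC for this problem. It feeds finite differences along $n_c$ random coordinates into the primal–dual recursion of [2]. That paper and later work such as [3], [4] study convergence rates.

We study a different feature of the method. In each round the whole network measures $nn_c$ numbers, while each agent transmits $p$ numbers. When the *load*

$$\lambda=nn_c/p$$

is below one, a single broadcast is large enough to hold everything the network learns. Does it?

Counting equations does not settle this. An observer does not know who sampled which coordinate, and measurements of the same coordinate overlap. Some combinations of measurements cancel before they reach the observer, and one unresolved measurement could corrupt all later decoding.

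Several related questions have been answered. Gradients can be reconstructed by direct neighbors [5], or from all transmitted messages [6]. The closest attack is that of El Mrini, Cyffers and Bellet [7], which reaches distant agents. They note that new gradients in every round prevent an exact solution, and they estimate each gradient by modeling it as a constant plus noise. Wang and Tang [8] study the differential privacy of zeroth-order directions against an observer of all broadcasts.

In systems theory, one node can recover initial values under generic weights [9], or locate sources that fire once [10]. Sparse inputs at fixed locations are treated in [11], and restricted isometry conditions for time-varying sparse inputs in [12]. Poe, Mallada and Vidal [13] characterize when all inputs with $s$ nonzero entries per round can be recovered. Their conditions require at least $2s$ outputs. Here each coordinate gives a system with one output, and its inputs keep arriving at changing, unknown locations.

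We prove that this one output is enough for almost every input when $\lambda<1$, and for almost none when $\lambda>1$. The bounds involve neither the degrees nor the spectral gap of the graph, and no slow variation of the gradients is assumed. To our knowledge, neither the question nor the threshold has appeared before.

Three ideas are borrowed. One equation per nonzero entry is the limit for analog compression with a freely designed matrix [14]. Treating unresolved unknowns as a queue resembles the information debt of streaming codes [15]. The converse uses the area theorem for erasure channels [16]. Our contribution is to show that a symmetric, time-invariant consensus recursion on an arbitrary graph attains the limit, and that its unavoidable decoding failures do not spread.

Section II gives the model. Section III describes the decoder and proves the main results. Section IV works through an example, and Section V concludes. Two lemmas are proved in the Appendix.

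**Notations:** $[n]=\{1,\dots,n\}$, and $\mathbf e_j$ is the $j$th unit vector. The restriction of a vector or subspace to an index set $I$ is written $\cdot|_I$. Sequences are identified with formal power series in $q$. All constants in $\mathcal O(\cdot)$ are absolute.

## II. Preliminaries

### A. Graph Theory

The graph $\mathcal G$ has vertex set $[n]$ with $n\ge2$, positive edge weights, and weighted Laplacian $L$. Fix an agent $o$ whose broadcasts are observed. Let $d_i$ be the graph distance from $o$ to $i$, and let $d=\max_i d_i$. Then $(L^l)_{oi}=0$ for $l<d_i$, and

$$c_i=(-1)^{d_i}(L^{d_i})_{oi}>0$$

is the sum, over shortest paths from $o$ to $i$, of the products of their weights.

### B. Gradient Approximation

In round $k$, agent $i$ draws $\xi_{i,k}$ and a set $\mathcal S_{i,k}\subseteq[p]$ of size $n_c$. It forms

$$g_{i,k}=\frac p{n_c}\sum_{j\in\mathcal S_{i,k}}D_{i,k,j}\,\mathbf e_j,$$

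where $D_{i,k,j}$ is the forward or central difference quotient of $F_i(\cdot,\xi_{i,k})$ at $x_{i,k}$ along $\mathbf e_j$, with a deterministic width. Starting from $v_{i,0}=0$, ZODIAC iterates

$$\begin{aligned}
x_{i,k+1}&=x_{i,k}-\eta\Big(\alpha\sum_{l}L_{il}x_{l,k}+\beta v_{i,k}+g_{i,k}\Big),\\
v_{i,k+1}&=v_{i,k}+\eta\beta\sum_{l}L_{il}x_{l,k}.
\end{aligned}\tag{2}$$

We allow any $\alpha,\eta>0$ and $\beta\ge0$, and put $a=\eta\alpha$ and $b=\eta\beta$. A triple $(i,k,j)$ with $j\in\mathcal S_{i,k}$ is a *sample*. Its *value* is the $j$th entry of $g_{i,k}$.

### C. Decoders

**Definition 1.** A *decoder* reads $x_{o,0},\dots,x_{o,T+d}$ and reports a list of triples, each with one value. It is *sound* if, almost surely, every reported triple is a sample and has the reported value. Its *yield* $Y$ is the expected number of correctly reported samples with $k<T$, divided by $nn_cT$.

The extra $d$ rounds let the last samples reach $o$.

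### D. Assumptions

**Assumption 1.** The graph $\mathcal G$ is connected.

**Assumption 2.** Each $\mathcal S_{i,k}$ is uniform among sets of size $n_c$. All the variables $\mathcal S_{i,k}$ and $\xi_{i,k}$ are independent.

**Assumption 3.** For every agent, round, query point and coordinate set, the vector of $n_c$ difference quotients has a density on $\mathbb R^{n_c}$.

**Assumption 4.** The decoder knows $L$, $\alpha$, $\beta$, $\eta$ and the deterministic initial points $x_{i,0}$.

**Remark 1.** The decoder knows nothing about the costs. Assumption 3 holds if $F_i(x,\xi)=f_i(x)+\xi^\top x$ and $\xi$ has a density, or if each evaluation carries independent additive noise with a density. We need no convexity, smoothness or stepsize condition. The case $\beta=0$ is distributed gradient descent with coordinate estimates.

## III. Proposed Decoder

### A. Algorithm Description

Given the sample values, (2) is linear and acts separately on each coordinate. Fix a coordinate $j$ and subtract the known response to the initial points. Let $X(q)$ and $U(q)$ be the $\mathbb R^n$-valued generating series of the $j$th entries of $x_{i,k}$ and $g_{i,k}$. Eliminating $v$ from (2) gives

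$$(I+tL)X=-\frac{\eta q}{1-q}U,\qquad t=\frac{q\,(a(1-q)+b^2q)}{(1-q)^2}.\tag{3}$$

Write $t=aq\,\theta(q)$, so that $\theta(q)=1+(1+b^2/a)q+\cdots$. Define series $H_i$ and $h_i$, both with constant term one, by

$$[(I+tL)^{-1}]_{oi}=c_it^{d_i}H_i(t),\qquad h_i(q)=\theta(q)^{d_i}H_i(t(q)).\tag{4}$$

We call the coefficient of $q$ in $h_i$ the *signature* of agent $i$. It equals

$$s_i=d_i\Big(1+\frac{b^2}a\Big)-a\,\frac{(L^{d_i+1})_{oi}}{(L^{d_i})_{oi}}.\tag{5}$$

Let $N=T+d$ and $E=[n]\times\{0,\dots,N-1\}$. An element $e=(i,\tau)\in E$ has *source* $i$, *slot* $\tau$, and *response*

$$r_e=q^\tau h_i(q)\bmod q^N\ \in\mathbb R^N.$$

Identify the sample $(i,k,j)$ with the element $(i,k+d_i)$. Let $S\subseteq E$ be the set of samples of coordinate $j$ whose slots are below $N$. The decoder can compute the first $N$ coefficients of $y=-(1-q)X_o/(\eta q)$. By (3) and (4),

$$y=\sum_{e\in S}z_er_e,\tag{6}$$

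where $z_e$ is the sample's value multiplied by $c_ia^{d_i}$.

For $A\subseteq E$, let $\langle A\rangle=\operatorname{span}\{r_e:e\in A\}$ and $\operatorname{cl}(A)=\{e\in E:r_e\in\langle A\rangle\}$. Call $e$ *exposed in $A$* if

$$e\in\operatorname{cl}(A)\quad\text{and}\quad r_e\notin\langle\operatorname{cl}(A)\setminus\{e\}\rangle .$$

This property depends only on $\langle A\rangle$, and it implies $e\in A$. If $e\in A\subseteq A'$ and $e$ is exposed in $A'$, then it is exposed in $A$.

**Algorithm 1.** For each coordinate $j$:

1. Compute $y$.
2. Find a smallest set $A\subseteq E$ with $y\in\langle A\rangle$, and write $y=\sum_{e\in A}\hat z_er_e$.
3. For each $e=(i,\tau)$ exposed in $A$, report $(i,\tau-d_i,j)$ with value $\hat z_e/(c_ia^{d_i})$.

### B. Recovery Analysis

**Theorem 1.** *Fix $\mathcal G$, $o$, $\alpha$, $\beta$ and $\eta$. For Lebesgue-almost every choice of positive edge weights, the following statements hold under Assumptions 1–4, for all $p\ge n_c\ge1$ and $T\ge n$.*

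*(i) If $\lambda<1$, then Algorithm 1 is sound and*

$$1-Y=\mathcal O\Big(\frac{\log^{10}n}{(1-\lambda)^{20}\,n}\Big).\tag{7}$$

*(ii) If $\lambda>1$, then every decoder, even one that is given all the sets $\mathcal S_{i,k}$, has*

$$Y=\mathcal O\Big(\frac{n^{-1/22}+d/T}{\lambda-1}\Big).\tag{8}$$

Theorem 1 concerns large networks, and its exponents are not optimized. The next result applies to networks of every size.

**Theorem 2.** *Suppose Assumptions 1–4 hold and the signatures (5) are distinct, as they are for almost all weights. Then, for $T\ge d$, Algorithm 1 is sound and*

$$1-Y=\mathcal O\Big(\frac{nn_c}p+\frac1T\Big).$$

The proofs rest on four lemmas. The first reduces decoding to linear algebra.

**Lemma 1.** *Almost surely, Algorithm 1 reports exactly the samples exposed in $S$, with their correct values. Conversely, any decoder, even one given all the sets $\mathcal S_{i,k}$, has probability zero of correctly reporting a sample $e\in S$ with $r_e\in\langle S\setminus\{e\}\rangle$.*

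*Proof.* Condition on all coordinate sets. The query points in each round are determined by earlier sample values. By Assumptions 2 and 3 and induction on the round, the sample values of the first $N$ rounds have a joint density.

If $\langle S\rangle\not\subseteq\langle A\rangle$, the event $y\in\langle A\rangle$ confines $(z_e)$ to a proper subspace, so it has probability zero. There are finitely many sets $A$. Hence the set found in Step 2 almost surely satisfies $\langle S\rangle\subseteq\langle A\rangle$. Minimality gives $|A|\le\dim\langle S\rangle$, so the two spaces coincide. An exposed element has the same coefficient in every expansion of $y$ over $\operatorname{cl}(S)$. This proves the first claim.

If $r_e\in\langle S\setminus\{e\}\rangle$, some direction in the space of sample values changes $z_e$ and leaves all observations unchanged. A decoder is correct about $z_e$ at no more than one point of each line in that direction. Fubini's theorem gives the second claim. ∎

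The second lemma says that the responses of most small sets of agents are in general position, even after an arbitrary further response is added.

**Lemma 2.** *For each integer $M\ge2$ there is a symmetric, reflexive relation on agents, called conflict, with the following properties.*

*(a) Each agent $i$ conflicts with at most $4M^2$ agents $i'$ satisfying $d_{i'}\le d_i$.*

*(b) The following holds for almost all weights. Let $\ell\le M$, and let $e_0,\dots,e_{\ell-1}$ be distinct elements with slots in an interval $I$ of length $\ell$. Suppose that no two of $e_1,\dots,e_{\ell-1}$ have conflicting sources. Suppose also that, for each $s<\ell$, at least $s$ of $e_1,\dots,e_{\ell-1}$ lie in the first $s$ slots of $I$. Then $r_{e_0}|_I,\dots,r_{e_{\ell-1}}|_I$ are linearly independent.*

*Proof.* See Appendix A. ∎

Given $S\subseteq E$, split the slots into consecutive intervals called *cycles*. A cycle ends at the first slot at which it contains fewer elements of $S$ than slots. Write $S_I$ for the elements of $S$ in cycle $I$.

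A complete cycle of length $\ell$ has $\ell-1$ elements. For each $s<\ell$, its first $s$ slots contain at least $s$ of them, and its last slot is empty. The final cycle may be unfinished, in which case it has at least as many elements as slots.

A cycle is *short* if it is complete and has length at most $M$. Otherwise it is *long*. A short cycle $I$ is *good* if, for every $e'\notin S$ with slot in $I$, the vectors $r_e|_I$ with $e\in S_I\cup\{e'\}$ are independent.

**Definition 2.** Let $\varepsilon_1+\varepsilon_2\le1/2$. Prescribe the number of elements in each slot of a short cycle $I$, and draw their sources as uniform subsets of $[n]$, independently across slots. The responses are *$(M,\varepsilon_1,\varepsilon_2)$-regular* if, for every such prescription and every fixed nonzero $\rho\in\mathbb R^I$,

$$\Pr(I\text{ is not good})\le\varepsilon_1,\qquad \Pr\big(I\text{ is good and }\rho\in\langle S_I\rangle|_I\big)\le\varepsilon_2.$$

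**Lemma 3.** *(i) For almost all weights, the responses are $(M,8M^4/n,8M^4/n)$-regular whenever $M\ge2$ and $n\ge32M^4$.*

*(ii) If the signatures are distinct, the responses are $(2,0,1/n)$-regular.*

*Proof.* (i) Label the elements within each slot in random order. By Lemma 2(a), there are at most $8M^2n$ ordered conflicting pairs of agents. Two given elements therefore have conflicting sources with probability at most $16M^2/n$. There are fewer than $M^2/2$ pairs, and a cycle without conflicts is good by Lemma 2(b). This gives $\varepsilon_1$.

Next, a nonzero linear form in the first $\ell\le M$ coefficients vanishes on $h_i$ for at most $4M^3$ agents $i$. To see this, color the agents greedily in order of $d_i$. This gives at most $4M^2$ classes, with no conflicts between distinct members of a class. By Lemma 2(b), any $\ell$ agents of one class, all placed in the first slot, have independent responses. Each class thus contains fewer than $\ell$ zeros of the form.

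Now suppose that $I$ is good and $0\ne\rho\in\langle S_I\rangle|_I$. Some $e\in S_I$ has a nonzero coefficient in $\rho$. For this $e$, the space

$$W_e=\operatorname{span}\big(\rho,\ r_{e'}|_I: e'\in S_I\setminus\{e\}\big)$$

equals $\langle S_I\rangle|_I$, so it contains $r_e|_I$. By goodness, it does not contain the last unit vector of $\mathbb R^I$, which is the restricted response of any element in the last slot.

Fix the label of $e$ and condition on all other sources. This fixes $W_e$. If $W_e$ omits the last unit vector, choose a linear form that vanishes on $W_e$ but not on that vector. Then $r_e|_I\in W_e$ imposes a nontrivial linear condition on $h_i$, where $i$ is the source of $e$. This source is uniform among at least $n-M\ge n/2$ agents, so the probability is at most $8M^3/n$. Summing over the labels gives $\varepsilon_2$.

(ii) An empty cycle is good and has span $\{0\}$. Any other short cycle has one element, with restricted response $(1,s_i)$. The other possible restricted responses are $(1,s_{i'})$ with $i'\neq i$, and $(0,1)$, so the cycle is good. A fixed $\rho\ne0$ is proportional to $(1,s_i)$ for at most one $i$. ∎

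The last lemma controls the spread of failures.

**Lemma 4.** *Suppose the responses are $(M,\varepsilon_1,\varepsilon_2)$-regular. Let $S$ contain each element of $E$ independently with probability $\lambda/n$, for any real $\lambda\in(0,1)$. Put*

$$\gamma=\lambda\exp(1-\lambda),\qquad \Delta_M=\frac{3M\gamma^{M-1}}{(1-\gamma)^2}.$$

*Then the expected number of elements of $S$ that are not exposed in $S$ is at most*

$$(3M+6M^2n\varepsilon_2)\,\lambda\,\big(N(\varepsilon_1+\Delta_M)+M\big).\tag{9}$$

*Proof.* See Appendix B. ∎

We can now prove the theorems.

*Proof of Theorem 1.* (i) For a fixed coordinate, $S$ contains each element of $E_+=\{(i,\tau)\in E:\tau\ge d_i\}$ independently with probability $n_c/p=\lambda/n$. Add the elements of $E\setminus E_+$ independently with the same probability. A sample exposed in the enlarged set is exposed in $S$. By Lemma 1, the algorithm is sound and $1-Y$ is at most (9) divided by $\lambda T$.

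Take $M=1+\lceil4(1-\lambda)^{-2}\log n\rceil$. It suffices to prove $1-Y=\mathcal O(M^{10}/n)$, which is trivial if $n<32M^4$. Otherwise, apply Lemma 3(i). Since $\gamma\le\exp(-(1-\lambda)^2/2)$, we have

$$\gamma^{M-1}\le n^{-2},\qquad 1-\gamma\ge(1-\lambda)^2/4,$$

and hence $\Delta_M=\mathcal O(M^3/n^2)$. Using $N\le2T$ and $T\ge n$,

$$1-Y=\mathcal O\Big(M^6\Big(\frac{M^4}n+\frac MT\Big)\Big)=\mathcal O\Big(\frac{M^{10}}n\Big).$$

(ii) For $\mu\in[0,n]$, let $S_\mu$ contain each element of $E_+$ independently with probability $\mu/n$. Put $E_0=\{(i,k+d_i):0\le k<T\}$ and

$$P(\mu)=\frac1{nT}\sum_{e\in E_0}\Pr\big(r_e\notin\langle S_\mu\setminus\{e\}\rangle\big).$$

The event in the sum is independent of whether $e\in S_\mu$. Lemma 1 therefore gives $Y\le P(\lambda)$. An exposed element satisfies this event, so the proof of (i) also shows that $1-P(\mu)$ obeys the bound (7), with $\mu$ in place of $\lambda$, for every $\mu\in(0,1)$.

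The expected dimension of $\langle S_\mu\rangle$ is multilinear in the inclusion probabilities. Differentiating gives

$$\frac{\mathrm d}{\mathrm d\mu}\mathbb E\dim\langle S_\mu\rangle=\frac1n\sum_{e\in E_+}\Pr\big(r_e\notin\langle S_\mu\setminus\{e\}\rangle\big)\ge TP(\mu).$$

The dimension is at most $T+d$, so $\int_0^\lambda P\le1+d/T$. Since $P$ is nonincreasing, every $\mu\in(0,1)$ satisfies

$$\mu P(\mu)+(\lambda-1)P(\lambda)\le1+d/T.$$

Choose $\mu=1-n^{-1/22}$. Then $1-P(\mu)=\mathcal O(n^{-1/11}\log^{10}n)=\mathcal O(n^{-1/22})$, and (8) follows. ∎

*Proof of Theorem 2.* Lemma 2(b) with $\ell=2$ shows that the signatures are distinct for almost all weights. Soundness is Lemma 1. The bound is trivial for $\lambda\ge1/10$. For smaller $\lambda$ we have $\Delta_2=\mathcal O(\lambda)$. Divide (9) by $\lambda T$ as above, using Lemma 3(ii) and $N\le2T$. ∎

**Remark 2.** Some loss is unavoidable. For $i\ne o$, the polynomial input $U=(1-q)^2(I+tL)\mathbf e_i$ gives $X=-\eta q(1-q)\mathbf e_i$, which is invisible at $o$. So if $i$ samples a coordinate in three consecutive rounds, and its neighbors sample it in the last two, these values cannot all be recovered. Some condition on the weights is also needed. In an equally weighted star centered at $o$, all leaves have the same response.

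**Remark 3.** Algorithm 1 uses exhaustive search. When $p\gg n^2n_c$ and the signatures are distinct, a linear filter suffices. Let $\chi(q)=\det((1-q)^2(I+tL))$. By Cramer's rule, a sample from round $k$ affects $\chi y$ only in slots $k+d_i,\dots,k+2n$.

Suppose no other sample of that coordinate occurs in rounds $k-2n-1,\dots,k+n$. Then $\chi y$ has the consecutive entries

$$0,\quad z_e,\quad z_e\,(s_i+\chi'(0)),$$

which reveal the source, round and value. Reading each transition from zero to nonzero in this way takes polynomial time and has yield at least $1-(3n+2)\lambda$. We do not claim that this decoder is sound.

## IV. Numerical Example

Take the path $1-2-3$ with unit weights and $o=1$. Use the parameters from the experiments of [1], namely $\eta=0.08$, $\alpha=4$ and $\beta=3$. Expanding (4) gives the following exact values.

| Agent | $d_i$ | $c_ia^{d_i}$ | First three coefficients of $h_i$ |
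|---|---|---|---|
| 1 | 0 | 1 | $(1,\,-0.32,\,-0.1728)$ |
| 2 | 1 | 0.32 | $(1,\,0.22,\,0.016)$ |
| 3 | 2 | 0.1024 | $(1,\,1.08,\,0.9124)$ |

The signatures are distinct, so Theorem 2 applies.

Suppose that one coordinate has only two samples. Agent 3 has value $1$ in round $0$, and agent 2 has value $2$ in round $1$. Both reach the observer in slot $2$, and

$$(y_2,y_3,y_4)=(0.7424,\ 0.251392,\ 0.10366976).$$

Slots $2,3,4$ form a cycle. The two responses span the plane generated by $(1,0.22,0.016)$ and $(0,0.86,0.8964)$. None of the other seven elements in these slots has its restricted response in this plane, so the cycle is good. Two equations determine the values, and the third tests the sources and rounds.

## V. Conclusions

For generic weights on any connected graph, one agent's ZODIAC broadcasts determine almost every sample in the network when $nn_c<p$, and almost none when $nn_c>p$, in the sense of (7) and (8). Below the threshold, neither distance from the observer nor private coordinate selection hides the samples.

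These results concern exact recovery in exact arithmetic. The converse is not a differential privacy guarantee, and we have not bounded the effect of rounding. The threshold for several observed agents, and an efficient decoder for all $\lambda<1$, remain open.

## Appendix A: Proof of Lemma 2

We construct weights under which each source has a parameter that changes its own response but not those of the other sources.

**(i) Reduction to a tree.** For each $i\ne o$, choose as its parent a neighbor $\pi(i)$ with $d_{\pi(i)}=d_i-1$. Let $w_i$ be the weight of this edge, let $w_o=0$, and let $[o,i]$ be the path from $o$ to $i$ in the resulting tree.

Each instance of (b) asserts that a determinant is nonzero. This determinant is a rational function of the weights, and its denominator is a product of the $c_i$. There are countably many instances, so it suffices to show that none of the determinants vanishes identically.

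Set all weights outside the tree to zero. Then $c_i$ is the product of the edge weights along $[o,i]$, which is not identically zero. Define power series $\phi_u(t)$ from the leaves upward by

$$\frac1{\phi_u}=1+tw_u+\sum_{c:\,\pi(c)=u}tw_c(1-tw_c\phi_c).\tag{10}$$

Substitution shows that $R_o=\phi_o$ and $R_u=tw_u\phi_uR_{\pi(u)}$ solve $(I+tL)R=\mathbf e_o$. Since $L$ is symmetric,

$$H_i=\prod_{u\in[o,i]}\phi_u.\tag{11}$$

The determinant is now a polynomial in the tree weights. It is enough to find complex weights, possibly zero, at which it does not vanish.

**(ii) The conflict relation.** Divide the children of each vertex into groups. If there are fewer than $M$ children, they form one *small* group. Otherwise, divide them into *large* groups with sizes between $M$ and $2M-1$.

For $i\ne o$, let $\Gamma_i$ be its group. Its *territory* $B_i$ consists of $\Gamma_i$, all descendants at most $2M-2$ levels below $\Gamma_i$, and also $\pi(i)$ if $\Gamma_i$ is small. Put $B_o=[n]$. Two agents conflict if their territories meet.

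To prove (a), suppose that $i,i'\ne o$, that $d_{i'}\le d_i$, and that $v\in B_i\cap B_{i'}$. Then

$$d_i-1\le d_v\le d_{i'}+2M-2.$$

Both $\pi(i)$ and $\pi(i')$ lie on $[o,v]$. Hence the vertex $c$ of $[o,i]$ at depth $d_{i'}$ is a child of $\pi(i')$. We claim that $c\in\Gamma_{i'}$.

This is immediate if $\Gamma_{i'}$ is small. If it is large, it contains the vertex of $[o,v]$ at depth $d_{i'}$. When $d_i>d_{i'}$, that vertex is $c$. When $d_i=d_{i'}$, the group $\Gamma_i$ is also large and contains the same vertex, so the groups coincide and $c=i\in\Gamma_{i'}$.

Thus $i'$ belongs to the group of one of the last $2M$ vertices of $[o,i]$. Including $o$, there are at most $2M(2M-1)+1\le4M^2$ possibilities.

**(iii) Weights within a territory.** All congruences below are modulo $t^M$, and hence also hold modulo $q^M$. Fix $i\ne o$ and a parameter $\zeta\in\mathbb C$.

- If $\Gamma_i$ is small, set $w_i=\zeta$ and $w_c=0$ for its other members. Put $\Phi_i=1/(1+2\zeta t)$, and $\Phi_c=(1+\zeta t)/(1+2\zeta t)$ for $c\ne i$.
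- If $\Gamma_i$ is large and has size $m$, give its members the weights $\zeta$ times the distinct $m$th roots of unity, with $w_i=\zeta$. Put $\Phi_c=1/(1+w_ct)$.

For each $c\in\Gamma_i$, factor the truncation of $\Phi_c$ over $\mathbb C$:

$$\Phi_c\equiv\prod_{l=1}^{M-1}(1+\zeta_{c,l}\,t).$$

For $1\le l<M$, consider each vertex $u$ that lies $2l-1$ levels below $c$. If $u$ has $m_u$ children, give each of them weight $\zeta_{c,l}/(m_u+1)$. All other weights $w_u$ with $u\in B_i$ are zero.

The weighted edges form vertex-disjoint stars. For a star with center $u$ and leaves $c$, equation (10) gives

$$\phi_c=\frac1{1+w_ct},\qquad \frac1{\phi_u}=1+\sum_c\frac{w_ct}{1+w_ct}.\tag{12}$$

For a large group, the sum in (12) is congruent to zero, because the power sums of its weights vanish in degrees $1,\dots,M-1$. For either kind of group, it follows that $\phi_{\pi(i)}\phi_c\equiv\Phi_c$ for $c\in\Gamma_i$. A path through the center and one leaf of a lower star gains the factor $1/(1+\zeta_{c,l}t)$ in (11). Therefore a path from $o$ that meets $B_i$ and ends outside it gains the total factor

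$$\Phi_c\prod_{l=1}^{M-1}(1+\zeta_{c,l}t)^{-1}\equiv1.$$

Now make this construction in several disjoint territories, with a separate parameter for each, and set the remaining weights to zero. The only weighted edges that leave their own territory join a large group to its parent. Their total contribution to (10) is congruent to zero. By induction from the leaves, each $\phi_u$ in a territory is congruent to its value when that territory is treated alone, and $\phi_u\equiv1$ outside all territories.

Consequently, modulo $t^M$:

1. The parameter of $B_i$ does not affect $H_v$ for $v\notin B_i$.
2. $H_c\equiv\Phi_c$ for $c\in\Gamma_i$.
3. If the parameter of $B_i$ is zero, then $H_v\equiv1$ for all $v\in B_i$.

**(iv) Choosing the parameters.** The case $\ell=1$ is trivial. Let $\ell\ge2$ and shift $I$ to $\{0,\dots,\ell-1\}$. The sources of $e_1,\dots,e_{\ell-1}$ have disjoint territories, and we use the construction of (iii) in each. If one of these sources is $o$, then $\ell=2$, and we instead set all weights to zero.

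The source of $e_0$ lies in at most one of these territories. Relabel so that this territory, if there is one, belongs to $e_1$.

Process $e_0,e_1,\dots$ in order. Assign to each the first unassigned slot at or after its own, as in the parking rule of [17]. Such a slot always exists. Otherwise, let $\{s,\dots,\ell-1\}$ be the maximal final run of assigned slots. Its occupants and the failing element are $\ell-s+1$ elements whose own slots are at least $s$. This leaves at most $s-1$ elements in the first $s$ slots, a contradiction.

We choose the parameters so that, at each stage, the span of the processed responses has a basis whose first nonzero entries occupy exactly the assigned slots. This holds for $e_0$, since every $h_i$ has constant term one.

First suppose that the source of $e_0$ lies in the territory of $e_1$. If the two slots differ, take $\zeta=0$. If they agree, the sources differ, and we need distinct signatures. There are two cases.

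- If the sources have different depths, take $\zeta=0$. Each signature is then the depth times $1+b^2/a$, so they differ. This covers the case in which $e_1$ has source $o$.
- If the sources have equal depths, they belong to the same group. Take $\zeta=1$. Their series $\Phi$ have different linear coefficients, so the signatures differ.

For every remaining element $(i,\tau)$, the territory $B_i$ contains no previously processed source. Its parameter therefore changes no earlier response on $I$. Its own response on $I$ is

$$\frac{q^\tau\theta(q)^{d_i}}{1+\kappa\zeta t(q)},\qquad\kappa\in\{1,2\}.$$

The coefficient of $q^{\tau+l}$ is a polynomial in $\zeta$ of degree exactly $l$, with leading coefficient $(-\kappa a)^l$.

Let $\tau+l$ be the assigned slot. Use the existing basis to eliminate the entries in slots $\tau,\dots,\tau+l-1$. The entry left in slot $\tau+l$ is its original value minus a fixed linear combination of the earlier entries. It is still a polynomial of degree exactly $l$, so it is nonzero for some $\zeta$.

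This completes the induction. All $\ell$ slots are assigned, so the $\ell$ responses are independent. ∎

## Appendix B: Proof of Lemma 4

Call a cycle *bad* if it is long or not good. Let $Z$ be the number of elements of $S$ in bad cycles.

**(i) Bad cycles are rare.** An element of a long cycle either lies in the last $M$ slots, or lies in an interval of some length $m\ge M$ that contains at least $m$ elements. For a complete cycle, this interval is the cycle without its last slot. For an unfinished cycle, it is the whole cycle.

Given that an element belongs to $S$, the number of other elements in a fixed interval of length $m$ is dominated by $B\sim\mathrm{Bin}(nm,\lambda/n)$. Markov's inequality gives

$$\Pr(B\ge m-1)\le\lambda^{m-1}\mathbb E\lambda^{-B}\le\lambda^{m-1}\exp(m(1-\lambda))\le3\gamma^{m-1}.$$

At most $m$ such intervals contain the element, and $\sum_{m\ge M}3m\gamma^{m-1}\le\Delta_M$.

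Now condition on the number of elements in every slot. This fixes the cycles. The sets $S_I$ are then independent, and in short cycles they are distributed as in Definition 2. Each short cycle is bad with probability at most $\varepsilon_1$. Averaging over the counts,

$$\mathbb EZ\le\lambda\big(N(\varepsilon_1+\Delta_M)+M\big).\tag{13}$$

Below we keep this conditioning and reveal the sets $S_I$ in order. Write $S_{<I}$ for the elements in earlier cycles. If $I$ is short and $\rho\ne0$ is determined by the past, regularity gives

$$\Pr\big(I\text{ is good and }\rho\notin\langle S_I\rangle|_I\ \big|\ \text{past}\big)\ge\tfrac12.\tag{14}$$

**(ii) Unresolved values.** Let $K_I$ be the space of vectors in $\langle S_{<I}\rangle$ that vanish in all slots before $I$. Call $I$ *clean* if $K_I|_I=\{0\}$, and *dirty* otherwise. This is determined by the past.

If $I^+$ is the next cycle, then $K_{I^+}$ is the kernel of restriction to $I$ on $K_I+\langle S_I\rangle$. We use the same definition after the last cycle. Thus

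$$\dim K_{I^+}\le\dim K_I+|S_I|-\dim\big((K_I+\langle S_I\rangle)|_I\big).$$

The dimension starts at zero. It rises by at most $|S_I|$ in a bad cycle and does not rise in a good one. In a dirty short cycle, apply (14) to a nonzero $\rho\in K_I|_I$. The dimension then falls with conditional probability at least $1/2$.

There are at most $Z$ falls. Hence the number $D$ of dirty short cycles satisfies $\mathbb ED\le2\mathbb EZ$.

Let $\Lambda$ be the total length of the cycles that are bad or dirty. A bad cycle has at least one element, so its length is at most twice its number of elements. Therefore

$$\mathbb E\Lambda\le2\mathbb EZ+M\,\mathbb ED\le3M\,\mathbb EZ.\tag{15}$$

The expected number of elements in these cycles is at most $\mathbb EZ+M\,\mathbb ED\le3M\,\mathbb EZ$.

**(iii) False explanations.** Let $e'\notin S$, and let $I$ be its cycle or a later one. Say that $e'$ *survives* $I$ if $r_{e'}$ agrees, through the end of $I$, with a vector in $\langle S_{<I}\cup S_I\rangle$. An element that fails to survive one cycle survives no later cycle. Elements of $\operatorname{cl}(S)\setminus S$ always survive.

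Suppose that $I$ is clean and that $r_{e'}$ agrees before $I$ with some $u\in\langle S_{<I}\rangle$. Then the residual

$$\rho_{e',I}=(r_{e'}-u)|_I$$

does not depend on the choice of $u$. Moreover, $e'$ survives $I$ exactly when $\rho_{e',I}\in\langle S_I\rangle|_I$.

If the slot of $e'$ lies in $I$, we may take $u=0$. So $e'$ does not survive its own cycle when that cycle is clean and good. At most $n\Lambda$ elements therefore survive their own cycles.

Call $(e',I)$ a *test* if $I$ is clean and short, $e'$ belongs to an earlier cycle and has survived so far, and $\rho_{e',I}\ne0$. Tests and their residuals are determined by the past. By (14), each test eliminates $e'$ with conditional probability at least $1/2$. Each element is eliminated at most once, so the expected number of tests is at most $2n\,\mathbb E\Lambda$.

Call a clean good cycle *spoiled* if some element survives a test in it. Each test spoils its cycle with conditional probability at most $\varepsilon_2$. By (15), the expected number of elements of $S$ in spoiled cycles is at most

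$$M\cdot\varepsilon_2\cdot2n\,\mathbb E\Lambda\le6M^2n\varepsilon_2\,\mathbb EZ.\tag{16}$$

**(iv) All other elements are exposed.** Let $I$ be clean, good and not spoiled, and let $e\in S_I$. Split any linear combination of the responses in $S$ as $u_-+u_I+u_+$, according to whether the elements lie before, in, or after $I$.

If the combination is zero, then $u_-\in K_I$. Cleanness gives $u_I|_I=0$, and goodness forces all coefficients on $S_I$ to vanish. The coefficient of $r_e$ is therefore a well-defined linear functional on $\langle S\rangle$. It equals one on $r_e$ and zero on the other responses in $S$.

Now take $e'\in\operatorname{cl}(S)\setminus S$ and write $r_{e'}=u_-+u_I+u_+$. By (iii), its slot is not in $I$. If its slot is later, then $r_{e'}$ vanishes through the end of $I$, so again $u_-\in K_I$ and $u_I|_I=0$. If its slot is earlier, then $u_I|_I=\rho_{e',I}$, which is zero because $I$ is not spoiled. In both cases the functional vanishes on $r_{e'}$.

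The functional thus separates $r_e$ from $\langle\operatorname{cl}(S)\setminus\{e\}\rangle$, so $e$ is exposed. Every unexposed element lies in a bad, dirty or spoiled cycle. Adding the bound from (ii) to (16) and applying (13) gives (9). ∎
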